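# Network Inhibition Beyond Planar Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An attacker with a fixed budget damages the arcs of a capacitated network so as to minimize its maximum $s$-$t$ flow. Phillips gave a fully polynomial-time approximation scheme (FPTAS) for this problem on planar networks. We determine the minor-closed graph classes to which her result extends. Assuming FPT ≠ W[1], inhibition of directed networks has an FPTAS on such a class if and only if the class excludes an apex graph, that is, a graph that becomes planar when one vertex is deleted.

We also show that every proper minor-closed class admits a $(1+\epsilon)$-approximation that never exceeds the budget. It runs in quasi-polynomial time when the budget is at most quasi-polynomial in the size of the graph, as it is for unit destruction costs. This covers planar networks with any number of sources and sinks.

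## 1 INTRODUCTION

Consider a rail system carrying freight from a depot to a port, and an adversary who can afford to block only some of its lines. If the map is planar, a nearly optimal attack can be found quickly by searching for a cycle in the dual graph. Now add some tunnels and a tangled switching yard, or let the freight go to any of a hundred ports. A cut is no longer a dual cycle. Which of these changes make the adversary's problem harder?

**Problem Statement:** We are given a directed graph $G$ with source $s$ and sink $t$, and an integer budget $B\ge0$. Each arc $e$ has an integer capacity $c_e\ge 0$ and a destruction cost $d_e$, which is a nonnegative integer or $\infty$. Numbers are written in binary. Paying $\alpha d_e$ removes a fraction $\alpha$ of the capacity of $e$. We seek an attack of cost at most $B$ that minimizes the remaining maximum flow.

All our results hold both in the *partial* model ($0\le\alpha\le1$) and in the *all/none* model ($\alpha\in\{0,1\}$). The algorithms also apply to undirected networks, since an edge can be replaced by two opposite arcs, of which a cut uses at most one. Graph classes refer to the underlying simple graph, and $n$ is the number of vertices plus arcs.

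Figure 1 summarizes our results. Its middle two rows cover every minor-closed class. The classes that exclude an apex graph include all graphs on a fixed surface, as well as classes of unbounded genus. A planar network with many sinks becomes an apex graph when a supersink is added.

| Minor-closed class | Result |
|---|---|
| planar graphs | FPTAS (Phillips [17]) |
| excludes some apex graph | FPTAS (Theorem 3) |
| contains all apex graphs | no FPTAS for directed networks unless FPT = W[1] (Theorem 1) |
| excludes some graph | ratio $1+\epsilon$, in quasi-polynomial time if $B$ is at most quasi-polynomial (Theorem 4) |

*Figure 1: Approximation schemes for network inhibition. All of them respect the budget exactly.*

Phillips [17] and Wood [21] proved the general problem strongly NP-hard. Phillips also mapped its complexity on subclasses of the planar graphs, and asked for approximation algorithms beyond them. For general graphs, Burch et al. [3] gave an algorithm that either approximates the flow or overspends. Chestnut and Zenklusen [6] gave an $O(n)$-approximation for undirected graphs and a reduction from densest $k$-subgraph.

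The closest earlier results concern embedded graphs. Zenklusen [22] extended the planar algorithm to attacks on vertices, and left open the complexity of planar inhibition with many sources and sinks. Drange, Fomin, Golovach and Sagunov [9] solve minimum cut with $k$ free edges on undirected graphs of bounded genus with polynomially bounded weights. This is inhibition with unit destruction costs. Fox, Klein and Mozes [12] give a scheme for the related planar bisection problem that relaxes both the objective and the constraint. We credit the techniques we borrow where they are used.

Section 2 reduces inhibition to a cut problem with two weights. Section 3 proves the lower bound. Section 4 gives a pseudopolynomial-time algorithm for graphs excluding an apex minor, and section 5 turns it into an FPTAS. Section 6 treats an arbitrary excluded minor by a different method. Section 7 lists open problems.

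## 2 STRUCTURE OF AN OPTIMAL ATTACK

For a vertex set $S$, let $\delta S$ be the set of arcs leaving $S$. For arc weights $w$, write $w(S)$ for the weight of $\delta S$. A *cut* is a set containing $s$ but not $t$. In the *two-weight cut problem* we are given nonnegative integer arc weights $f$ and $g$, and must minimize $f(S)$ over cuts with $g(S)\le B$.

**Lemma 1** *Approximating inhibition within $(1+\epsilon)^2$ reduces to approximating two-weight instances within $1+\epsilon$. Their number is polynomial in the input size and $1/\epsilon$, their budgets are at most $B$, and their graphs are subdivisions of $G$.*

*Proof.* In the all/none model, replace each arc $e$ by two arcs in series, with weights $(f,g)=(c_e,0)$ and $(0,\min(d_e,B+1))$. Cutting the first means leaving $e$ intact, and cutting the second means destroying it.

In the partial model, some optimal attack works greedily on one cut and damages at most one arc $e$ partially [17]. If there is such an arc, the amount spent on it is $d_e-r$ for an integer $r\geq1$. Try every $e$ and every value $r'=\min(d_e,\lfloor(1+\epsilon)^i\rfloor)$. Pay $d_e-r'$ if the budget allows, make what remains of $e$ indestructible, clear denominators, and solve the all/none problem. One choice has $r\le r'\le(1+\epsilon)r$. Also solve the unmodified all/none problem. ∎

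Duplicating and subdividing edges cannot create a minor of minimum degree at least 3. Every apex graph is a subgraph of an apex graph of minimum degree at least 3. So these operations preserve the property of excluding a fixed apex graph, or of excluding $K_h$ with $h\ge4$.

**Lemma 2** *Let $T$ consist of the vertices that lie in at least $j$ of the sets $S_1,\dots,S_r$. Then $w(T)\le\sum_i w(S_i)$ for all nonnegative weights $w$.*

*Proof.* The tail of an arc leaving $T$ lies in more of the sets than its head does. So the arc leaves some $S_i$. ∎

## 3 HARDNESS FOR APEX GRAPHS

**Theorem 1** *Unless FPT = W[1], inhibition of directed networks with $G-t$ planar has no FPTAS. More strongly, it has no approximation scheme whose running time is a computable function of $\epsilon$ times a fixed polynomial in the input size.*

*Proof.* We reduce from the following problem. There is a variable with domain $\{0,\dots,N\}$ at each point of a $k\times k$ grid, and a nonempty set of allowed pairs for each two adjacent variables. We must decide whether some assignment satisfies all these constraints. This problem contains Grid Tiling, and so is W[1]-hard with parameter $k$ [15, 7].

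An *implication* $u\Rightarrow v$ is an arc $(u,v)$ with $g=B+1$. A cut within budget that contains $u$ must contain $v$. Weights that we do not mention are zero.

**The planar part.** Color the unit squares of the plane as a checkerboard. Each variable is a corner of two black squares, and each constraint is a side of one. In each black square that touches a variable, put a *center*. Around it put one *sector* for each variable and each constraint on that square, in their cyclic order.

A sector has vertices $(a,b)$ with $0\le a,b\le N$. For a variable we keep only those with $a+b\le N$. Vertex $(0,0)$ is the center, and $(a,b)$ implies $(a-1,b)$ and $(a,b-1)$ when these exist. The two axes of a sector are its *rays*. A constraint's sector shares one ray with each of the two variable sectors next to it. The *height* of a cut on a ray is the number of noncentral ray vertices that it contains.

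The two sectors of a variable face each other along their diagonals. Give them mirror-image coordinates. For each value $i$, add an *item* between them that implies $(i,N-i)$ in both. This item *prescribes* the height $i$ or $N-i$ on each of four rays.

For each allowed pair of a constraint, let $a$ and $b$ be the heights that its two values prescribe on the rays of the constraint's sector. Add a pendant item that implies $(a,b)$ in this sector. It prescribes the same two heights.

The graph built so far is planar. The vertices implied by an item reach exactly the prescribed heights, and meet other rays only at centers. Let $|v|\le 2N$ be the sum of the heights prescribed by item $v$.

**The weights.** The items of one variable or one constraint form a *group*. Order the groups $I_1,\dots,I_r$, where $r\le3k^2$, with the variables first and each variable after the first adjacent to an earlier one. Let $s$ be a center of the first variable. Each group then has an *anchor*: a center implied by all its items, which is either $s$ or is implied by all items of an earlier group.

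Let $M=2Nr+2n_0+1$, where $n_0$ is the number of items. For $v\in I_j$ put $w_v=M^{r-j+1}+|v|$, and let $W_j=\sum_{v\in I_j}w_v$. We add three kinds of weights.

* Each $v\in I_j$ gets an arc to $t$ with $f=2^{r-j}$.
* For each item $v$, choose an implication path from $v$ to its anchor, and add $w_v$ to the $g$-weight of the reverse of each arc on it. A cut respecting the implications pays this once if it contains the anchor but not $v$, and otherwise not at all.
* Each noncentral ray vertex gets an arc to $t$, with $g$ equal to the number of groups that prescribe heights on its ray.

Set $B=\sum_j(W_j-M^{r-j+1})$. We claim that the constraints are satisfiable exactly when some cut $S$ has $f(S)\le2^r-1$ and $g(S)\le B$.

Let $S$ be such a cut, and suppose that $I_j$ is the first group from which $S$ does not contain exactly one item. If it contains two or more, then $f(S)\ge\sum_{i<j}2^{r-i}+2\cdot2^{r-j}=2^r$. If it contains none, then it still contains the anchors of $I_1,\dots,I_j$, so
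$$g(S)-B\ \ge\ M^{r-j+1}-2Nr-\sum_{i>j}W_i\ >\ 0 .$$
The last step uses $\sum_{i>j}W_i\le 2n_0M^{r-j}$. Hence $S$ contains exactly one item of every group.

For any cut that respects the implications and contains one item per group, $f(S)=2^r-1$. Moreover $g(S)-B$ is the sum, over all prescriptions made by its items, of the actual height minus the prescribed height. These terms are nonnegative. So $g(S)\le B$ forces all prescriptions on each ray to agree, and the items then describe a satisfying assignment. Conversely, the items of a satisfying assignment, with everything they imply, form a cut with $g(S)=B$. This proves the claim.

Finally, turn each $f$-arc into an indestructible arc of capacity $f$, and each $g$-arc into an arc of cost $g$ and capacity $2^rg$. A cut with $g(S)\ge B+1$ keeps capacity at least $2^r$ under any attack, even a partial one. So the optimum is at most $2^r-1$ if the constraints are satisfiable, and at least $2^r$ otherwise. The network has size polynomial in $N$ and $k$, and $\epsilon=2^{-r}$ distinguishes the two cases. ∎

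The same bound holds for undirected networks with $G-\{s,t\}$ planar. Replace each $g$-arc $(u,v)$ by edges $uv$, $sv$ and $ut$ of the same weight. A cut crosses three of them if the arc leaves it, and one otherwise. Then use the budget $2B+\sum_eg_e$.

## 4 A PSEUDOPOLYNOMIAL-TIME ALGORITHM FOR APEX-MINOR-FREE GRAPHS

**Theorem 2** *Fix an apex graph $H$. Given an $H$-minor-free two-weight instance and an integer $F$, we can minimize $g(S)$ over cuts with $f(S)\le F$ in time polynomial in the input size and $F$.*

We use the structure theorem of Robertson and Seymour [19], as refined for an excluded apex graph by Dvořák and Thomas [10] (see also [8]). Recall that the *adhesion sets* of a tree decomposition are the intersections of adjacent bags. A *torso* is the graph on a bag with its adhesion sets made into cliques.

**Structure theorem.** *For every apex graph $H$ there is a constant $k$ such that every $H$-minor-free graph has a tree decomposition, computable in polynomial time, of the following kind. Each torso has a set $A$ of at most $k$ vertices whose deletion leaves $G_0\cup G_1\cup\dots\cup G_p$, with $p\le k$, where:*

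1. *$G_0$ is drawn on a surface of Euler genus at most $k$.*
2. *The vortices $G_1,\dots,G_p$ are disjoint and correspond to disjoint closed discs. The disc of $G_i$ meets the drawing only on its boundary, in the vertices $x_1,\dots,x_q$ common to $G_0$ and $G_i$, in this order. $G_i$ has a path decomposition with $q$ bags of size at most $k$, the $j$th containing $x_j$.*
3. *Every neighbor of a vertex of $A$ lies in $A$ or in a vortex.*
4. *Each adhesion set lies in the union of $A$ and at most one vortex bag, or is a vertex, edge or triangle of $G_0$. Such a triangle bounds a disc face containing no vortex.*

On the surface, the boundary of a cut is a system of disjoint curves. We will optimize the curves separately, allow them to cross, and repair the result with Lemma 2. Tracking curves by their crossing numbers follows [17, 5, 16]. Combining them along intervals of a face goes back to [11].

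*Proof of Theorem 2.* A vertex has label 1 if it is in $S$, and label 0 otherwise. Throughout, a cost is stored as the least achievable $g$ for each bound $0,\dots,F$ on $f$, together with a witness. Sums and minima of such costs take polynomial time.

**Reduction to one torso.** Root the decomposition, and assign each arc to the highest node containing both its ends. Working upward, we compute for each node, and each labeling of the adhesion set to its parent, the cost of the arcs in its subtree. We enforce the labels of $s$ and $t$ at the highest nodes containing them.

At a node, at most two children have $s$ or $t$ in their subtrees outside their adhesion sets. Enumerate the labels of these adhesion sets, of the parent's adhesion set, and of $A$. Together with $s$ and $t$, this fixes $O(k)$ labels. Make each fixed vertex of $G_0$ that is not in a vortex into a new vortex, doubling an incident edge if room is needed for its disc.

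By adding vertices and edges of no cost, we may assume that each vortex disc is a face bounded by a cycle, which we call a *hole*. We may also assume that there is at least one hole and that all other faces are triangles.

The edges of the holes are *positions*. Give position $x_jx_{j+1}$ the vertices of the $j$th and $(j+1)$st vortex bags, give position $x_qx_1$ those of the last bag, and add $x_1$ to all. Labelings of these sets define a labeling of the vortex as soon as consecutive ones agree.

Each remaining arc or child whose cost is not yet determined can be charged to one position or one triangle containing all its unfixed attachment vertices. Those charged to a triangle attach only at its corners, and their other vertices are unconstrained. So a constant labeling of a triangle costs nothing.

**Strands.** A *passage* is a triangle with a nonconstant labeling. It separates the ends of two of its edges. A *strand* is a sequence of passages that enters each triangle through one of these edges and leaves through the other. Consecutive passages lie on opposite sides of their common edge and agree on the labels of its ends. A strand is either closed, or open with both ends on holes. Its cost is the sum of the costs of its passages.

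A family of strands defines an antisymmetric function $z$ on edges: $z(u,v)$ is the number of crossings with $u$ labeled 1, minus the number with $v$ labeled 1. Fix at most $k$ cycles that, with the face boundaries, span the rational cycle space. Fix also a path from the first hole to each other hole. The *signature* of the family is the vector of sums of $z$ along these $O(k)$ cycles and paths. Signatures are additive.

A *relaxed solution* is a labeling of the vortices, respecting the fixed labels, with a family of strands such that:

* each position whose ends have different labels is the end of exactly one strand, which agrees with those labels, and no strand ends elsewhere;
* the signature is zero on each fixed cycle, and equals the difference of the end labels on each fixed path.

Every true labeling gives a relaxed solution of the same cost, whose strands are disjoint curves.

Conversely, in a relaxed solution $z$ sums to zero around every face and every fixed cycle. So $z(u,v)=\phi(u)-\phi(v)$ for an integer function $\phi$, which can be chosen to equal the labels on all holes. Label $v$ with 1 when $\phi(v)\ge1$. On a triangle, $\phi$ is a constant plus the sum of the labelings of its passages. By Lemma 2, applied to their witnesses, the new labeling costs at most their sum in both $f$ and $g$. It therefore suffices to optimize over any class of relaxed solutions that includes the true ones.

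**The dynamic program.** True strands cross each edge at most once in total, so we need only polynomially many signatures. By extending strands one passage at a time, up to the number of triangles, we compute the best strand for each pair of ends and each signature. By repeated addition, we compute the best family of closed strands for each signature.

A *piece* is a set of positions forming at most $C$ intervals, with labelings that agree at consecutive positions, and with open strands pairing up those positions whose ends have different labels. Here $C=O(k)$ is a sufficiently large constant. The *state* of a piece records its intervals, the labelings at their ends, and its signature. There are polynomially many states.

Start with single positions whose ends have equal labels, and with pairs of positions joined by a strand. Repeatedly unite two disjoint compatible pieces whenever the result is a piece, keeping the best cost for each state. Finally, add closed strands to the pieces containing all positions, and test the signature.

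It remains to show that every true solution can be assembled in this way. Shrink each hole to a point. The open strands become the edges of an embedded multigraph with $O(k)$ vertices. Give each strand end the cyclic interval of positions from it up to, but excluding, the next strand end. Each edge now represents a piece made of two cyclic intervals, which can be built one position at a time. A hole without strands is a single interval.

Consider the faces determined by the rotation system of this multigraph. If two distinct edges bound a face of length two, unite their pieces and treat them as one edge. If a loop bounds a face of length one, its piece is a single cyclic interval. Absorb it into a neighboring end, or set it aside if it fills its hole. Both operations delete an edge, and each remaining edge still represents two cyclic intervals.

When neither operation applies, each component has at most one edge or has all faces of length at least three. By Euler's formula $O(k)$ pieces remain, and we can unite them in any order. ∎

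## 5 FULLY POLYNOMIAL-TIME APPROXIMATION SCHEMES

**Theorem 3** *For every fixed apex graph $H$, inhibition of $H$-minor-free networks has an FPTAS.*

*Proof.* By Lemma 1 it suffices to treat a two-weight instance, say with $m$ arcs. Theorem 2 with $F=0$ detects an optimum of zero. Otherwise try all powers of two $U$ up to twice the total $f$-weight. One of them satisfies $\mathrm{opt}\le U\le2\,\mathrm{opt}$.

Put $\gamma=\epsilon U/2m$ and replace $f_e$ by $\lfloor f_e/\gamma\rfloor$, leaving $g$ unchanged. The new optimum is at most $2m/\epsilon$, so Theorem 2 finds it in polynomial time. The resulting cut is within budget and has true value at most $\mathrm{opt}+m\gamma\le(1+\epsilon)\,\mathrm{opt}$. ∎

Theorems 1 and 3 give the classification.

**Corollary** *Assume FPT ≠ W[1]. Inhibition of directed networks has an FPTAS on a minor-closed class if and only if the class excludes an apex graph.*

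## 6 EXTENSION TO ANY EXCLUDED MINOR

**Theorem 4** *If $G-\{s,t\}$ has no $K_h$ minor, we can find an attack of cost at most $B$ that leaves at most $1+\epsilon$ times the optimal flow. The algorithm is deterministic, and its running time is*
$$\exp\big((h\epsilon^{-1}\log n)^{O(1)}\log(B+2)\big)$$
*times a polynomial in the input size.*

Lagrangian relaxation fails on this problem because its solution may jump from a cut that overspends to a cut that leaves too much capacity. We guess a set of arcs that the optimum does not cut. Either this raises the Lagrangian bound, or the jump can be divided into small steps.

### 6.1 Closed cuts

We may assume $h\ge4$, and by Lemma 1 we treat the two-weight problem. Replace each arc $(u,v)$ by a new vertex $z$ and arcs $(u,z)$ and $(v,z)$, placing the weights on $(u,z)$. Add arcs $(s,v)$ and $(v,t)$ of weight zero for all $v$.

From now on a cut must be *closed*: no arc may enter it. This leaves the problem unchanged, since a closed cut can contain $z$ only if it contains both $u$ and $v$. Let $m$ be the number of arcs.

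A *fractional cut* is a vector $x$ on the vertices with $x_s=1$, $x_t=0$, and $x_e:=x_u-x_v\ge0$ for each arc $e=(u,v)$. Its level sets are cuts, so these vectors form the convex hull of the cuts. By linear programming duality, for any arc weights $w$ we can compute weights $\ell\ge0$ such that
$$w(S)=\min_Tw(T)+\ell(S)\quad\text{for every cut }S.\tag{1}$$

A *restriction* is a set of arcs, and $S$ *obeys* it if $\delta S$ contains none of them. A restriction can pin a vertex $v$ to either side, by including $(s,v)$ or $(v,t)$. We *impose* a restriction by adding the reverses of its arcs with weight zero. This does not change the underlying simple graph.

**Lemma 3** *Let $\kappa\ge0$ be arc weights and $\Lambda\ge2$ an integer. In time $\exp((h\Lambda\log m)^{O(1)})$ times a polynomial, we can list restrictions with the following properties.*

*(a) Every cut $S$ with $\kappa(S)\le\Lambda$ obeys one of them.*

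*(b) Let cuts $X$ and $Z$ obey the same listed restriction, with $\kappa(X)\le1$, and put $\alpha=\kappa(X)+1/\Lambda$. We can compute a sequence of arcs of $\delta Z$ that contains each at least once. Call an entry repeated if its arc occurs more than once. Then:*

* *every entry has weight at most $\alpha$;*
* *the repeated entries have total weight at most $\kappa(Z)/\Lambda$;*
* *for each interval $J$ of the sequence we can compute a cut $Y$ such that $\delta Y$ contains all unrepeated entries of $J$, and the arcs of $\delta Y$ outside $J$ have total weight at most $\alpha$.*

The cut $Y$ need not obey the restriction. We first deduce the theorem from the lemma.

### 6.2 The algorithm

If $B$ or the optimum is zero, one minimum cut solves the problem. Otherwise guess the optimum within a factor $1+\epsilon$, and scale $f$ so that an optimal cut $S^*$ has $1/(1+\epsilon)\le f(S^*)\le1$. It suffices to find a *good* cut, one with $g\le B$ and $f\le1+2\epsilon$. Assume that $1/\epsilon\geq 10$ is an integer, and put
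$$\eta=\epsilon/100,\qquad N=1/\eta,\qquad \zeta=\eta/(N+2),\qquad\Lambda=1/(\eta\zeta).$$

The algorithm works in rounds. Each round branches over a list from Lemma 3 and imposes the chosen restriction. We follow a branch on which $S^*$ obeys every restriction. For the current graph and $\theta\ge0$, define
$$\Phi(\theta)=\min_S\ \big(f(S)+\theta\,(g(S)-B)\big).$$
This function is concave, with $\Phi(0)\ge0$ and $\Phi\le1$. Imposing a restriction cannot decrease it.

Let $\theta^*$ be its least maximizer and $v=\Phi(\theta^*)$. Some minimizing cut $S^+$ at $\theta^*$ has $g(S^+)\le B$, and we find one by linear programming. If it is good, we stop. Otherwise
$$\theta^*(B-g(S^+))=f(S^+)-v>2\epsilon.\tag{2}$$
For $0<\theta<\theta^*$, every minimizing cut has $g\ge B+1$, and hence $f+\theta\le1$. Therefore $2\epsilon/B<\theta^*\le1$.

**Choosing $\kappa$.** Call the powers of $1+\zeta$ *grid points*. Among the $N+1$ largest grid points below $\theta^*$, two consecutive ones $\theta_0<\theta_1$ have minimizing cuts $A_0,A_1$ with $f(A_1)-f(A_0)\le\eta$. Let $\theta_2$ be the least grid point that is at least $(1+\zeta)\theta^*$. Then $\theta_1\ge(1-\eta)\theta_2$, and (2) gives $\Phi(\theta_2)\le v-2\epsilon\zeta$.

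Let $\ell_i$ be given by (1) for $f+\theta_ig$, where $i=0,1$. Put
$$a=(1+\zeta)\ell_0/\zeta,\qquad b=\ell_1/\zeta,\qquad\kappa=a+b.$$
The $g$-terms cancel in $a-b$, so for some constant $u$,
$$f(S)=u+a(S)-b(S)\quad\text{for every cut }S.\tag{3}$$
Since $a(A_0)=b(A_1)=0$, we get $0\le f(A_0)\le u\le f(A_1)\le1$ and $\kappa(A_1)\le\eta$.

Up to an additive constant, $\kappa(S)$ equals $(2+\zeta)/\zeta$ times $f(S)+\bar\theta g(S)$, where $\bar\theta=2\theta_1/(2+\zeta)$. Also $\ell_i(S^*)\le1$, so $\kappa(S^*)\le3/\zeta\le\Lambda$.

Apply Lemma 3 and take a restriction that $S^*$ obeys. Among the cuts obeying it, let $X$ minimize $\kappa$ and let $Z$ minimize $f+\theta_2g$.

**Rounds that make progress.** If $\kappa(X)>2\eta$, imposing the restriction raises $\Phi(\bar\theta)\geq0$ by at least $\eta\zeta/3$. If $f(Z)+\theta_2(g(Z)-B)\ge v$, it raises $\max(\Phi(\theta_2),-1)$ by at least $2\epsilon\zeta$. In either case we impose it and start another round.

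Sum $\max(\Phi(\theta),-1)$ over all $\theta\in[\epsilon/B,2]$ that are grid points or $2/(2+\zeta)$ times grid points. Each term lies in $[-1,1]$, and each such round raises the sum by at least $\eta\zeta/3$. So there are at most $\epsilon^{-O(1)}\log(B+2)$ such rounds. We cut off all branches beyond this depth, which gives the stated running time.

**The last round.** Suppose that neither case holds. Then
$$f(Z)+\theta_2(g(Z)-B)<v\le f(Z)+\theta^*(g(Z)-B),$$
so $g(Z)<B$. If $Z$ is good, we stop. Otherwise $F:=f(Z)>1+2\epsilon$. We have $\theta_1(B-g(Z))\ge(1-\eta)(F-v)$, and concavity gives $\Phi(\theta_1)\ge(1-\eta)v$. Hence
$$\ell_1(Z)=F-\theta_1(B-g(Z))-\Phi(\theta_1)\le\eta F .$$
By (3), $\kappa(Z)=F-u+2\ell_1(Z)/\zeta\le F/\zeta$. Thus Lemma 3(b) applies with $\alpha\le3\eta$, and the repeated entries weigh at most $\eta F$.

Give an unrepeated entry $e$ the *gain* $a_e-b_e$ and the *penalty* $\ell_1(e)$. Give a repeated entry gain 0 and penalty $\kappa_e$. The total gain is at least $(1-\eta)F-u$, and the total penalty is at most $2\eta F$.

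Scan the sequence, closing an interval whenever its gain reaches $1+\epsilon-u$. Each interval overshoots by at most $\alpha$. If $p$ intervals are closed, then
$$(1-\eta)F<p(1+\epsilon+\alpha)+1+\epsilon .$$
This forces $p\ge1$, and then $F\le3p$. So some closed interval $J$ has penalty at most $6\eta$.

Let $Y$ be the cut for $J$. By (3), $f(Y)$ differs from $u$ plus the gain of $J$ by at most $6\eta+\alpha\le9\eta$. Hence
$$1+\epsilon-9\eta\le f(Y)\le1+\epsilon+12\eta.$$
Since $\ell_1\le\kappa$, we also have $\ell_1(Y)\le9\eta$. Therefore
$$\theta_1(g(Y)-B)=\Phi(\theta_1)+\ell_1(Y)-f(Y)\le18\eta-\epsilon<0,$$
and $Y$ is good. This proves Theorem 4, given Lemma 3.

### 6.3 Separators and links

A *route* is a walk that may traverse arcs in either direction. It can leave a cut only along a *forward* arc. A *flow* is a nonnegatively weighted family of routes whose forward use of each arc $e$ is at most $\kappa_e$. Backward use is unlimited.

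Fix a fractional cut $x$ and a number $\beta>0$. The *length* of a route is the sum of $x_e$ over its forward arcs. The *volume* of an arc set $R$ is $\mathrm{vol}(R)=\sum_{e\in R}\kappa_ex_e$. A route is *short in $R$* if it lies in $R$ and has length at most $\mathrm{vol}(R)/\beta$. Markov's inequality gives:

> (∗) In any flow, the routes having a subroute that lies in $R$ but is not short in $R$ have total weight at most $\beta$.

The next lemma adapts the separator algorithms of [1, 18], with the overlapping balls of [2]. Separating a directed graph along directed paths is an idea of Thorup [20].

**Lemma 4** *Let $R$ have at least two arcs, let $K\ge2$ be an integer, and let $0<\xi\le1/16$. Suppose that some vertices, including $s$ and $t$, are blocked. We can find $O(h^2K\xi^{-1}\log m)$ routes short in $R$, and a function $d:R\to\{0,\dots,K\}$, with the following properties.*

*(i) Once the vertices of these routes are also blocked, $d$ varies by at most 1 on any route short in $R$ that has no blocked interior vertex.*

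*(ii) The sets $R_0=\{d<K\}$ and $R_1=\{d>0\}$ each have at most $7|R|/8$ arcs. Their intersection has at most a $2\xi$ fraction of the arcs of $R$, and of its volume.*

*Proof.* Give arc $e$ the mass $1+|R|\kappa_ex_e/\mathrm{vol}(R)$, omitting the second term if the volume is zero. The total mass is at most $2|R|$. Let $T=K(1+\lceil\log_{1+\xi}2m\rceil)$.

We maintain a set $U$, initially $R$, and a family of disjoint, connected, pairwise adjacent *branch sets* of unblocked vertices, initially empty. There are always fewer than $h$ branch sets. A vertex is *free* if it is neither blocked nor in a branch set. Two distinct arcs are *near* if they lie on a route within $U$ that is short in $R$ and has only free interior vertices. A shortest-path computation finds such a route with at most $m+2$ arcs. Balls and distances refer to this relation.

While $|U|>3|R|/4$, drop every branch set that touches no arc of $U$. For each remaining one, choose an arc of $U$ touching it. If none remains, choose any one arc of $U$. There are two cases.

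* Some chosen arc has at most $|R|/2$ arcs within distance $T$. For some $j\le T-K$, its ball of radius $j+K$ has at most $1+\xi$ times the mass of its ball of radius $j$. Remove the smaller ball from $U$.
* Otherwise the balls of radius $T$ around the chosen arcs intersect pairwise, and each has at least two arcs. Join the first chosen arc to some arc near it, and to each other chosen arc by at most $2T$ steps of nearness. Every arc on the routes used has a free end, so their free vertices form a connected set. This set is adjacent to every branch set. Add it as a new one.

The second case occurs fewer than $h$ times in a row, so the process ends. Output the routes of the surviving branch sets. Put $d(e)=0$ for removed arcs. For other arcs, let $d(e)$ be the least distance from $e$ to a removed ball, measured just before its removal, and capped at $K$.

Between $|R|/4$ and $3|R|/4$ arcs are removed. The arcs with $0<d<K$ lie in the shells around removed balls, whose total mass is at most $2\xi|R|$. This gives (ii).

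For (i), let $P$ be such a route. Dropped branch sets touch no arc of the final $U$. So every interior vertex of $P$ that touches the final $U$ was free throughout. If $P$ lies in the final $U$, its arcs were always pairwise near, and (i) follows. Otherwise, follow $P$ from any unremoved arc $e$ to the closest removed arc. These two arcs were near just before that removal, so $d(e)=1$. ∎

A *chain* is a route, viewed as a sequence of vertices. If a cut $Z$ cuts none of its forward arcs, then $Z$ meets it in a suffix. Let $D=\lceil\log_{8/7}m\rceil+2$.

**Lemma 5** *Given an arc set $R$ and chains $Q,Q'$ of at most $m+2$ arcs each, we can find routes, called links, of total length at most $2D\,\mathrm{vol}(R)/\beta$ with the following property. Suppose that a cut $Z$ meets both chains in suffixes and cuts no forward arc of a link. Then in any flow, the routes having a subroute in $R$ from $Q\cap Z$ to $Q'\setminus Z$ weigh at most $D\beta$.*

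*Proof.* We recurse on pairs $(I,W)$, where $I$ is an interval of $Q$ and $W\subseteq R$, starting from $(Q,R)$. If $I$ is empty, stop. Otherwise let $y$ be its middle vertex and let $L=\mathrm{vol}(W)/\beta$. Let $\rho(v)$ be the least length of a route in $W$ to $v$ from a vertex of $I$ at or after $y$.

If some vertex of $Q'$ has $\rho\le2L$, take a shortest such route to the earliest one as a link. Recurse on the part of $I$ before $y$, with the arcs of $W$ both of whose ends have $\rho>L$. Recurse also on the part after $y$, with the arcs both of whose ends have $\rho\le L$. These arc sets are disjoint and there are at most $D$ levels, which bounds the total length.

Now consider subroutes in $W$ from $I\cap Z$ to $Q'\setminus Z$. By (∗), those longer than $L$ account for weight at most $\beta$. We show that the others all belong to one recursive call. The bound then follows by induction.

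If $y\notin Z$, they start after $y$, so all their vertices have $\rho\le L$. They belong to the second call.

If $y\in Z$, suppose that one of them contains a vertex with $\rho\le L$. Its last vertex then has $\rho\le2L$, so the link exists and ends no later on $Q'$. The link starts in $Z$ and cannot leave it, so that last vertex is in $Z$, a contradiction. Thus all their vertices have $\rho>L$. In particular they start before $y$, and they belong to the first call. ∎

These constructions are short for $x$, but we need them to be short for an unknown cut. We use a round-or-cut argument in the spirit of [4]. Write $w\cdot x=\sum_ew_ex_e$.

**Lemma 6** *Let $\mathcal P$ be an explicitly given polytope of fractional cuts. Suppose that from any $x\in\mathcal P$ we can compute arc weights $w^x$ in $[0,M]$, of fixed polynomial bit length, with $w^x\cdot x\le k$. Then we can compute $O(m^2M^2)$ points $x$ such that every cut $S\in\mathcal P$ has $w^x(S)\le k+1$ for one of them.*

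*Proof.* Let $x^i$ be the point of least Euclidean norm, in arc coordinates, among those $x\in\mathcal P$ with $w^{x^j}\cdot x\ge k+1$ for all $j<i$. It can be computed in polynomial time [14]. By convexity,
$$\|x^{i+1}\|^2\ge\|x^i\|^2+\|x^{i+1}-x^i\|^2\ge\|x^i\|^2+1/(mM^2).$$
Squared norms are at most $m$, so the feasible set becomes empty within $O(m^2M^2)$ steps. At that point every cut in $\mathcal P$ violates one of the added inequalities. ∎

### 6.4 Proof of Lemma 3

We may cap $\kappa$ at $\Lambda+1$. Since $\alpha<\Lambda+1$, the conclusion for the capped weights shows that neither $Z$ nor $Y$ cuts a capped arc. Call a quantity *small* if it is $(h\Lambda\log m)^{O(1)}$. Set
$$K=4D\Lambda+1,\qquad\xi=1/(16D),\qquad\beta=1/(4D^2\Lambda).$$

**The first guess.** For a fractional cut $x$ with $\kappa\cdot x\le\Lambda$, build a binary tree of arc sets. The root contains all arcs, with $s$ and $t$ blocked. A node $R$ with at least two arcs gets the children $R_0,R_1$ of Lemma 4, and they inherit all its blocked vertices. A node with one arc is a leaf, and gets the ends of that arc as one-vertex routes. Likewise $s$ and $t$ are one-vertex routes of the root.

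There are at most $D$ levels, each of total size at most $2m$ and total volume at most $2\Lambda$. Let $\kappa'_e$ be $\kappa_e$ times the number of nodes containing $e$. Let $w^x_e$ be $\kappa'_e$ plus the number of forward traversals of $e$ by the routes of all nodes. Then $w^x\cdot x$ is at most a small number $k_1$.

Let $S$ be as in (a). By Lemma 6 we can guess $x$ with $w^x(S)\le k_1+1$. Guess also the forward arcs of routes that $S$ cuts, and break the routes there into chains. Put all forward arcs of these chains in the restriction. Let $\mathcal Q(R)$ be the set of chains of $R$ and its ancestors. Its size is at most a small number $q$.

**The second guess.** Let $\beta'=\beta/(q^2D)$. For a fractional cut $x'$ with $\kappa'\cdot x'\le k_1+1$, apply Lemma 5, with $x'$ and $\beta'$, to every triple $(R,Q,Q')$ with $Q,Q'\in\mathcal Q(R)$. The total $x'$-length of the links is at most a small number $k_2$. By Lemma 6 we can guess $x'$ such that $S$ cuts a forward arc of at most $k_2+1$ links.

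Guess the triples owning these links, and call them *spoiled*. For each spoiled triple, guess the suffixes $S\cap Q$ and $S\cap Q'$, and pin all vertices of both chains accordingly. For each other triple, put the forward arcs of its links in the restriction.

We list the restrictions arising from all guesses. Their number is as claimed, and $S$ obeys the one obtained by guessing correctly. This proves (a).

**Caught routes.** Let $X$ and $Z$ be as in (b). Say that a route is *caught at $R$* if it has a subroute in $R$ that is not short in $R$ (for $x$ and $\beta$), or that runs from $Q\cap Z$ to $Q'\setminus Z$ for some $Q,Q'\in\mathcal Q(R)$.

On the chains of a spoiled triple, $X$ and $Z$ agree. So a route caught by a spoiled triple leaves $X$. In any flow, all routes leaving $X$ together weigh at most $\kappa(X)$. By (∗) and Lemma 5, the routes caught at any of $2D^2$ given nodes therefore weigh at most
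$$\kappa(X)+2D^2(\beta+q^2D\beta')=\alpha.\tag{4}$$

**The sequence.** We assign to each node $R$ a set $E_R\subseteq R$, starting with $\delta Z$ at the root. At an internal node, choose $j\in\{1,\dots,K-1\}$ minimizing the weight of the arcs of $E_R$ with $d=j$. Pass the arcs with $d\le j$ to $R_0$, and those with $d\ge j$ to $R_1$. The sequence lists the leaves with $E_R\ne\emptyset$, from left to right.

Its total weight is at most $(1+1/(K-1))^D\kappa(Z)\le(1+1/(2\Lambda))\kappa(Z)$. The repeated entries weigh at most twice the excess over $\kappa(Z)$, hence at most $\kappa(Z)/\Lambda$. An entry $e$ by itself carries a flow of weight $\kappa_e$ that is caught at its leaf, so $\kappa_e\le\alpha$ by (4).

**The cut for an interval.** Let $J^\circ$ be the set of unrepeated entries of $J$. Give the arcs of $J$ forward capacity zero, give other arcs forward capacity $\kappa$, and leave backward capacities infinite. Take $s$ and the tails of $J^\circ$ as sources, and $t$ and the heads of $J^\circ$ as sinks. The sources lie in $Z$ and the sinks do not.

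Let $Y$ be a minimum cut between them. It is closed and cuts all of $J^\circ$, and the weight it cuts outside $J$ equals the maximum flow. We must show that this flow is at most $\alpha$.

The interval $J$ consists of the entries below the roots of at most $2D$ disjoint subtrees. Let $\mathcal N$ consist of these roots and their ancestors, so that $|\mathcal N|\le2D^2$. By (4) it suffices to show that every source-to-sink route of the flow is caught at a node of $\mathcal N$.

Suppose that one is not. We descend through $\mathcal N$, maintaining a node $R$ and a subroute $P$ in $R$ such that:

* $P$ starts in $Z$ and ends outside $Z$;
* every arc of $\delta Z$ on $P$ belongs to $E_R$;
* each end of $P$ lies on a chain of $\mathcal Q(R)$ or has an *anchor* in $J^\circ\cap E_R$. An anchor for the start has the start as its tail. An anchor for the end has the end as its head.

The whole route satisfies this at the root. The node $R$ cannot be one of the subtree roots. Otherwise $E_R\subseteq J$, and $P$ would leave $Z$ along an arc of capacity zero.

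Consider the vertices of $P$ that lie on chains of $\mathcal Q(R)$. Since the route is not caught, those outside $Z$ all precede those in $Z$. If some lie outside $Z$, end $P$ at the first one, and note that its start is on no chain. If there are some and all lie in $Z$, start $P$ at the last one, and note that its end is on no chain. If there are none, leave $P$ alone.

Now $P$ has no blocked interior vertex, and at least one end is on no chain. Extend $P$ at each such end by traversing its anchor backward. This adds no length. Since the route is not caught, the extended route is short in $R$. By Lemma 4, $d$ varies by at most 1 along it.

Let $e$ be an anchor that we added. It is unrepeated, so $d(e)\ne j$. Say $d(e)<j$, the other case being symmetric. Then every arc of the extended route has $d\le j$. So this route lies in $R_0$, and its arcs in $E_R$ lie in $E_{R_0}$. The three conditions now hold for $P$ at $R_0$. This node belongs to $\mathcal N$, because the unique entry of $e$ is in $J$ and lies in its subtree.

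The descent therefore never stops, which is impossible in a finite tree. This proves Lemma 3 and completes the proof of Theorem 4. ∎

## 7 CONCLUSIONS

For directed networks, and assuming FPT ≠ W[1], an excluded apex graph is exactly what a minor-closed class needs for an FPTAS. For undirected networks our lower bound uses two exceptional vertices, and we do not know where the boundary lies.

The exponent in Theorem 4 depends on $\log B$. Can this dependence be removed, and can the scheme run in polynomial time for fixed $\epsilon$ and $h$? By Theorem 1, the degree of such a polynomial would have to grow as $\epsilon$ decreases, unless FPT = W[1].

We have treated attacks on arcs, with all sinks valued equally. Phillips also asked about attacks on vertices and about sinks of different priorities. Our algorithms do not cover these models.
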